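# Accuracy Required of the Subproblems in Decomposition Learning Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— A decomposition method for support vector machines (SVMs) is known to stop if its subproblems are solved exactly and every working set contains a pair that violates the optimality condition by $\tau$ and has room $\epsilon$ to move. In this paper, we ask how large a tolerance $\sigma$ can be allowed in the subproblems or, equivalently, how large the errors in the gradient can be. For each fixed training set, we prove that $\sigma$ may be proportional to $\tau$, however small $\epsilon$ is. In the worst case over normalized training sets of size $l$, we prove that the required number of digits $\log(1/\sigma)$ is, for small $\tau$, of the exact order $\min\{2^l\log(1/\tau),\ \log(1/(\tau\epsilon))\}$. Thus each additional sample can double the number of digits needed, until $\epsilon$ puts an end to the growth.**

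***Index Terms*— Support vector machines, decomposition method, inexact subproblems, error amplification, descent function, termination**

## I. Introduction

Training a support vector machine (SVM) on $l$ samples amounts to solving a convex quadratic programming (QP) problem in $l$ variables. Decomposition methods such as sequential minimal optimization (SMO) [1] and SVM$^{\rm light}$ [2] replace this problem by a sequence of subproblems, each on a small working set of variables. In an implementation, the subproblems are solved up to a tolerance, and the gradient that defines them contains errors. It is therefore natural to ask what accuracy is needed for the method to stop.

Much is known when no errors are present. Keerthi and Gilbert [3] studied the termination of SMO with arbitrary violating pairs, and Lin [4] proved the convergence of SVM$^{\rm light}$ under a condition on the kernel matrix. Convergence rates for particular selection rules are given in [5] and [6]. Takahashi and Nishi [7] introduced an optimality condition with a tolerance $\tau$ for the gradient and a tolerance $\epsilon$ for the bounds. They proved termination for every positive semi-definite kernel matrix, assuming only that each working set contains a pair violating this condition.

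Inexact steps have also been considered. It is suggested in [7, Remark 2] that any strict decrease of the objective function is enough for termination. This is not so, since very short steps of summable length keep the iterates near the starting point. The methods in [8] and [9] secure a sufficient decrease by a line search. Luo and Tseng [10] combine sufficient decrease with errors bounded by a multiple of the step length. Tappenden *et al.* [11] allow errors of fixed size, for randomly selected blocks and without a coupling constraint. These analyses measure progress by the objective function. In the setting of [7], that approach proves termination when the subproblem tolerance $\sigma$ is of order $\tau\min\{\tau,\epsilon\}$ (Proposition 1). Since $\epsilon$ is meant to be very small, one would like a guarantee that does not involve it. To our knowledge, none has been given.

In this paper, we will prove the following results.

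1) For each training set there is a constant $\gamma>0$ such that $\sigma\le\gamma\tau$ guarantees termination for every $\epsilon$ (Theorem 1).
2) For all normalized training sets of size $l$, the condition $\sigma\le(\tau/(480l))^{2^{l-1}}$ guarantees termination for every $\epsilon$ (Theorem 2).
3) An exponent of order $2^l$ is necessary. For small $\tau$ and $\epsilon$, the method can run forever with $\sigma=(400l\tau)^{2^{l-9}}$ and working sets of at most four elements (Theorem 3).

Theorem 4 combines these bounds and determines the required number of digits, up to an absolute constant factor, as a function of $l$, $\tau$ and $\epsilon$.

The main tool is a new descent function. It is close to the objective function, but it does not reward or penalize transfers between variables whose gradient components nearly agree. Flattening a quadratic function near the intersections of hyperplanes, with a hierarchy of thresholds, is in the spirit of boundedness proofs for successive projections [12], [13]. Our example uses nearly parallel directions at widely separated scales, a device familiar from divergent products of projections [14]. It also uses the well-known short steps of variables close to their bounds (see, e.g., [6]). The proofs do not depend on results from these papers.

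Section II gives a lemma on quadratic functions, and Section III describes the algorithm. Section IV proves the termination theorems. Section V constructs the nonterminating example and derives the required accuracy. Section VI concludes the paper.

## II. Preliminaries

Let $L=\{1,\dots,l\}$ with $l\ge2$, and let $e_1,\dots,e_l$ be the unit vectors of $\mathbb R^l$. The *rank* $r(\pi)$ of a partition $\pi$ of $L$ is $l$ minus the number of its blocks. Merging two blocks raises the rank by one. We write $x(A)=\sum_{i\in A}x_i$.

*Definition 1:* We write $z\sim_\pi x$ if $z(A)=x(A)$ for every block $A$ of $\pi$. For a function $f$ on $\mathbb R^l$, let

$$f^\pi(x)=\inf\{f(z)\mid z\sim_\pi x\}.$$

*Lemma 1:* Let $f$ be a convex quadratic function with Hessian $H$. Either $f^\pi$ is identically $-\infty$, or it is a convex quadratic function and the infimum is always attained. In the latter case, let $\hat x$ attain $f^\pi(x)$ and put $g=\nabla f(\hat x)$. Then $g$ is constant on each block, $g=\nabla f^\pi(x)$, and

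$$|g_i-\partial_if(x)|^2\le 2H_{ii}\,\big(f(x)-f^\pi(x)\big),\quad i\in L. \tag{1}$$

*Proof:* The infimum is $-\infty$ exactly when some $v\sim_\pi0$ satisfies $Hv=0$ and $v^T\nabla f(x)\neq0$. This condition does not depend on $x$. If it fails, the stationarity equations have a solution that is affine in $x$, so $f^\pi$ is quadratic.

Stationarity means that $g$ is constant on each block. Hence, for any $z\sim_\pi x'$,

$$f(z)\ge f(\hat x)+g^T(z-\hat x)=f^\pi(x)+g^T(x'-x).$$

This shows that $f^\pi$ is convex with gradient $g$ at $x$. Finally, $f(x)-f^\pi(x)=\frac12(x-\hat x)^TH(x-\hat x)$ and $\nabla f(x)-g=H(x-\hat x)$. The Cauchy–Schwarz inequality gives (1). ■

## III. Decomposition Method with Inexact Subproblems

### A. SVM Dual Problem

Consider patterns $p_i$ with labels $d_i\in\{1,-1\}$, $i\in L$, and a positive semi-definite kernel matrix $K=[K(p_i,p_j)]$.

*Problem 1:* Minimize

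$$W=\frac12\sum_{i,j}d_id_jK_{ij}\alpha_i\alpha_j-\sum_i\alpha_i$$

subject to $\sum_id_i\alpha_i=0$ and $0\le\alpha_i\le C$ for all $i\in L$.

We mostly use the variables $x_i=d_i\alpha_i$, in which the feasible region is denoted by $S$. Choose vectors $\phi_i$ with $K_{ij}=\phi_i^T\phi_j$, and put $w=\sum_ix_i\phi_i$. Then

$$W(x)=\tfrac12\|w\|^2-\sum_id_ix_i,\qquad F_i(x):=\partial_iW(x)=\phi_i^Tw-d_i .$$

Note that $W(0)=0$ and $W\ge-lC$ on $S$. We assume throughout that $K_{ii}\le1$, which can be arranged by rescaling $K$, $\alpha$ and $C$.

### B. Optimality Conditions

Each $x_i$ ranges over an interval of length $C$. Let $I_{\rm up}(x)$ be the set of indices $i$ for which $x_i$ is below the upper end of its interval, and $I_{\rm low}(x)$ the set for which it is above the lower end. Let $I^\epsilon_{\rm up}(x)$ and $I^\epsilon_{\rm low}(x)$ be the sets for which the corresponding distance is at least $\epsilon$. We take $0<\tau\le1$ and $0<\epsilon<C/2$.

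*Definition 2 ([7]):* A pair $(i,j)$ is *$(\tau,\epsilon)$-violating* at $x$ if

$$i\in I^\epsilon_{\rm up}(x),\quad j\in I^\epsilon_{\rm low}(x),\quad F_i(x)\le F_j(x)-\tau .$$

*Definition 3:* A point $x\in S$ is *$\sigma$-accurate* on $B\subseteq L$ if

$$F_a(x)\le F_b(x)+\sigma\quad\text{for all } a\in B\cap I_{\rm low}(x),\ b\in B\cap I_{\rm up}(x).$$

This is the usual stopping rule for the subproblem on $B$, and $\sigma=0$ means exact optimality. It holds if and only if there is a number $\lambda$ such that

$$F_a\le\lambda+\tfrac\sigma2\ \text{ on } B\cap I_{\rm low},\qquad F_b\ge\lambda-\tfrac\sigma2\ \text{ on } B\cap I_{\rm up}. \tag{2}$$

### C. Algorithm

*Algorithm 1:* Given Problem 1 and tolerances $\tau$, $\epsilon$, $\sigma$, proceed as follows.

1) Set $x(0)=0$ and $k=0$.
2) If there is no $(\tau,\epsilon)$-violating pair at $x(k)$, stop.
3) Choose a working set $B(k)\subseteq L$ that contains such a pair.
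4) Choose $x(k+1)\in S$ that agrees with $x(k)$ outside $B(k)$ and is $\sigma$-accurate on $B(k)$.
5) Increase $k$ by one and return to Step 2).

For $\sigma=0$ this is the method whose termination is proved in [7, Theorem 3].

*Remark 1:* By (2), a point is $\sigma$-accurate if and only if it solves the subproblem exactly after a constant of size at most $\sigma/2$ has been added to each $F_i$. Step 4) thus also describes an exact solver working with an erroneous gradient, where the errors may change from one iteration to the next.

## IV. Termination Analysis

### A. Properties of One Iteration

Let $x$ and $x^+$ be consecutive iterates. Quantities evaluated at $x^+$ carry the superscript $+$.

*Lemma 2:* Let $\sigma\le\tau/20$. There are numbers $t_{ab}\ge0$ with $\sum t_{ab}\le lC/2$ such that

$$x^+-x=\sum_{a,b}t_{ab}(e_a-e_b),\qquad F_a^+\le F_b^++\sigma\ \text{ whenever } t_{ab}>0. \tag{3}$$

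Moreover, at least one of the following holds.

1) $\|w^+-w\|\ge\tau/4$.
2) The $t_{ab}$ for which $F_b^+-F_a^+\ge9\tau/40$ add up to at least $\epsilon$.

*Proof:* The components of $x^+-x$ sum to zero. The step can therefore be written as transfers $t_{ab}$ from the variables $b$ that decrease to the variables $a$ that increase, with total $\|x^+-x\|_1/2\le lC/2$. A variable that has increased belongs to $I_{\rm low}(x^+)$, and one that has decreased belongs to $I_{\rm up}(x^+)$. This proves (3).

Let $(i,j)$ be the violating pair in the working set, and suppose that 1) fails. Since $\|\phi_i\|,\|\phi_j\|\le1$, we have $F_j^+-F_i^+>\tau/2$. With $\lambda$ as in (2) at $x^+$, either $F_j^+>\lambda+\tau/4$ or $F_i^+<\lambda-\tau/4$.

In the first case $j\notin I_{\rm low}(x^+)$, so $x_j$ has decreased by at least $\epsilon$. Every $a$ with $t_{aj}>0$ satisfies $F_j^+-F_a^+\ge\tau/4-\sigma/2\ge9\tau/40$. Thus 2) holds. The second case is symmetric. ■

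*Proposition 1:* Algorithm 1 stops if $\sigma\le\tau\min\{\tau,\epsilon\}/(32lC)$.

*Proof:* Lemma 2 applies and gives

$$\begin{aligned}W(x)-W(x^+)&=\tfrac12\|w^+-w\|^2+\sum t_{ab}(F_b^+-F_a^+)\\&\ge\frac{\tau\min\{\tau,\epsilon\}}{32}-\frac{\sigma lC}2\ \ge\ \frac{\tau\min\{\tau,\epsilon\}}{64}.\end{aligned}$$

The claim follows because $W$ is bounded below on $S$. ■

For larger $\sigma$, an iteration may increase $W$, and another descent function is needed.

### B. Construction of a Descent Function

Let $\rho$ be one of the two functions

$$\rho_1(x)=1,\qquad \rho_2(x)=1+\frac{\|x\|^2}{lC^2},$$

where $\rho_2$ is used only when $C\ge1$. Both take values in $[1,2]$ on $S$. Given constants

$$0=c_0<c_1<\dots<c_{l-1}=(\tau/60)^2,$$

we define

$$W_r=W+c_r\rho,\qquad V(x)=\max_\pi\,(W_{r(\pi)})^\pi(x), \tag{4}$$

where $\pi$ runs over all partitions of $L$. A partition attaining the maximum is called *active* at $x$. We associate with it the vector $g=\nabla(W_{r(\pi)})^\pi(x)$, which is constant on its blocks.

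*Lemma 3:* Let $x\in S$, and let $\pi$ be active at $x$ with rank $r$ and vector $g$. Then

$$W(x)\le V(x)\le W(x)+\tau^2/1800, \tag{5}$$

$$V(x')\ge V(x)+g^T(x'-x)\quad\text{for all }x', \tag{6}$$

$$|g_i-F_i(x)|\le3\sqrt{c_r}\le\tau/20\quad\text{for all } i. \tag{7}$$

*Proof:* The partition into singletons contributes $W(x)$ to (4), and every term is at most $W(x)+2c_{l-1}$. This gives (5). In particular the active term is finite, so Lemma 1 applies to it and yields (6).

Next, $W_r(x)-(W_r)^\pi(x)\le2c_r$, because $(W_r)^\pi(x)=V(x)\ge W(x)$. The diagonal entries of the Hessian of $W_r$ are at most $1+c_r$, and $|\partial_iW_r(x)-F_i(x)|\le c_r$. By (1) and $c_r\le1/3600$,

$$|g_i-F_i(x)|\le2\sqrt{(1+c_r)c_r}+c_r\le3\sqrt{c_r}.\qquad■$$

*Lemma 4:* Let $\sigma\le\tau/20$. Suppose that, for every $x\in S$ and every partition active at $x$, with rank $r$ and vector $g$,

$$|g_i-g_j|>\sigma+6\sqrt{c_r}\quad\text{whenever $i$ and $j$ lie in different blocks.} \tag{8}$$

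Then the number of iterations of Algorithm 1 is at most

$$(lC+1)\max\Big\{\frac{100}{\tau^2},\ \frac8{\tau\epsilon}\Big\}. \tag{9}$$

*Proof:* Take a partition active at $x^+$, with rank $r$ and vector $g$. If $t_{ab}>0$, then (3) and (7) give $g_a-g_b\le\sigma+6\sqrt{c_r}$. If $a$ and $b$ lie in different blocks, (8) forces $g_a<g_b$. Otherwise $g_a=g_b$. Hence every term of

$$g^T(x-x^+)=\sum t_{ab}(g_b-g_a) \tag{10}$$

is nonnegative.

In case 2) of Lemma 2, it follows from (7) that transfers of total size at least $\epsilon$ have $g_b-g_a\ge9\tau/40-\tau/10=\tau/8$. By (6), $V(x)-V(x^+)\ge\tau\epsilon/8$.

In case 1), let $\bar x=(x+x^+)/2$. By (6) and (10), $V(x^+)\le V(\bar x)$. We also have

$$W(\bar x)=\tfrac12\big(W(x)+W(x^+)\big)-\tfrac18\|w^+-w\|^2 .$$

Applying (5) at the three points, we obtain

$$V(x)-V(x^+)\ge\tfrac14\|w^+-w\|^2-\frac{\tau^2}{900}\ge\frac{\tau^2}{100}.$$

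Since $V(0)\le1$ and $V\ge-lC$ on $S$, the bound (9) follows. ■

### C. Termination Proofs

It remains to choose the constants $c_r$ so that (8) holds. The idea is that two blocks with nearly equal values of $g$ could be merged to give a larger term in (4).

*Theorem 1:* There is a constant $\gamma>0$, depending only on $K$ and the labels, with the following property. For all $C$, $\tau$ and $\epsilon$, Algorithm 1 with $\sigma\le\gamma\tau$ stops within the number of iterations given by (9).

*Proof:* Consider a partition $\pi$ for which $W^\pi$ is finite, and indices $i,j$ in different blocks. By Lemma 1,

$$W^\pi\big(x+t(e_i-e_j)\big)=W^\pi(x)+(g_i-g_j)t+\tfrac12\kappa t^2, \tag{11}$$

where $g=\nabla W^\pi(x)$ and $\kappa\ge0$ does not depend on $x$. If $\kappa=0$, then $e_i-e_j$ lies in the kernel of the Hessian of $W^\pi$, so $g_i-g_j$ does not depend on $x$ either.

Assign to $(\pi,i,j)$ the number $\sqrt\kappa$ if $\kappa>0$, and the number $|g_i-g_j|$ if $\kappa=0$. Let $\nu\in(0,1]$ be a lower bound for the nonzero members of this finite collection. Put

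$$\gamma=\frac1{60}\Big(\frac\nu8\Big)^{l-1},\qquad s_r=\frac\tau{60}\Big(\frac\nu8\Big)^{l-1-r}.$$

We use $\rho=\rho_1$ and $c_r=s_r^2$ for $r\ge1$. Note that $\sigma\le s_0\le\tau/20$.

Let $\pi$ be active at $x$ with rank $r$, and let $\pi'$ be obtained by merging the blocks of $i$ and $j$. The infimum of (11) over $t$ is $W^{\pi'}(x)$. Since $\pi$ is active,

$$W^\pi(x)-W^{\pi'}(x)\ge c_{r+1}-c_r\ge s_{r+1}^2/2 .$$

If $\kappa>0$, the left-hand side equals $(g_i-g_j)^2/(2\kappa)$. If $\kappa=0$, the inequality shows that $g_i\ne g_j$, so $|g_i-g_j|\ge\nu$. In both cases

$$|g_i-g_j|\ge\nu s_{r+1}=8s_r>\sigma+6\sqrt{c_r}.$$

Lemma 4 completes the proof. ■

The constant $\gamma$ deteriorates when the vectors $\phi_i$ are nearly dependent. The function $\rho_2$ removes this dependence on the data.

*Theorem 2:* Let $C\ge1$ and

$$\sigma\le\Big(\frac{\tau}{480\,lC}\Big)^{2^{l-1}}.$$

Then, for every training set of size $l$ and every $\epsilon$, Algorithm 1 stops within the number of iterations given by (9).

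*Proof:* Put $\Lambda=lC$ and $\omega=\tau/(480\Lambda)$. We use $\rho=\rho_2$ and

$$c_r=64\Lambda^2\omega^{2^{l-r}},\quad 1\le r\le l-1 .$$

Then $c_{l-1}=(\tau/60)^2$, $\sigma<c_1/\Lambda\le\tau/20$, and $c_{r+1}=8\Lambda\sqrt{c_r}$ for $1\le r\le l-2$.

Let $\pi$ be active at $x\in S$ with rank $r$. Let $i$ and $j$ lie in different blocks $A$ and $A'$, and merge these blocks to obtain $\pi'$. Since $W_{r+1}$ is strongly convex, some $z$ attains $(W_{r+1})^{\pi'}(x)$. Put

$$t=z(A)-x(A)=x(A')-z(A').$$

By Lemma 1, $W_r(z)\ge V(x)+(g_i-g_j)t$. On the other hand, $W_{r+1}(z)\le V(x)$ by (4). Subtraction gives

$$(c_{r+1}-c_r)\rho_2(z)\le|g_i-g_j|\,|t| .$$

Furthermore,

$$|t|\le\tfrac12\|z-x\|_1\le\frac\Lambda2\Big(1+\frac{\|z\|}{\sqrt l\,C}\Big)\le\Lambda\rho_2(z).$$

Therefore $|g_i-g_j|\ge(c_{r+1}-c_r)/\Lambda$.

For $r=0$ this bound exceeds $\sigma$. For $r\ge1$ it equals $8\sqrt{c_r}-c_r/\Lambda$, which exceeds $\sigma+6\sqrt{c_r}$ because $\sigma<c_r/\Lambda\le\sqrt{c_r}$. Thus (8) holds, and Lemma 4 applies. ■

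*Remark 2:* The nonnegativity of (10) does not use the violating pair. Iterations with arbitrary working sets may therefore be inserted without increasing $V$. The bound (9) then counts the iterations whose working sets contain a pair that is violating at that moment.

## V. Amplification of Errors

In this section, we will show that the repeated square roots in Theorem 2 really occur. Sample $j$ of our example is at distance about $\theta_j$ from a reference sample. A gradient of order $\theta_j^2$ is enough to move its variable far from equilibrium, and the return toward equilibrium creates a gradient of order $\theta_j$. This gradient drives sample $j+1$. The last sample refills a reservoir, which supplies a violating pair to every working set.

### A. Training Set

We first work with $C=2n+4$, where $n\ge1$, and normalize the data at the end. Fix $0<\theta\le1/24$ and put

$$\theta_n=\theta,\qquad\theta_{j-1}=6\theta_j^2\quad(1\le j\le n),\qquad\eta=\theta_0^6 .$$

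Then $\theta_{j-1}\le\theta_j/4$, $\sum_{j=1}^n\theta_j\le1/18$ and $6\theta_0=(6\theta)^{2^n}$. The tolerances are

$$\tau_0=\theta/8,\qquad\epsilon_0=\eta,\qquad\sigma_0=\theta_0/2 . \tag{12}$$

Let $f_0,\dots,f_{n+1}$ be orthonormal vectors. We use the linear kernel and the following $n+9$ samples.

| Index | Label | Pattern |
|---|---|---|
| $0$ | $+1$ | $f_0$ |
| $j=1,\dots,n$ | $+1$ | $f_0+\theta_j(f_0+f_j)$ |
| $\mathsf G,\mathsf R$ | $+1$ | $0$ |
| $\mathsf H,\mathsf T,\mathsf U$ | $+1$ | $\sqrt{\theta/(4C)}\,f_{n+1}$ |
| $\mathsf X$ | $-1$ | $\big((2n+2)f_0+\sum_{j=1}^n\theta_jf_j\big)/C$ |
| $\mathsf Y,\mathsf Z$ | $-1$ | $0$ |

Suppose that $\alpha_{\mathsf X}=\alpha_{\mathsf Y}=\alpha_{\mathsf Z}=C$, and define

$$y=\alpha_0+\sum_{j=1}^n(1+\theta_j)\alpha_j-(2n+2),\qquad u_j=1-\alpha_j,\qquad\mu=\alpha_{\mathsf H}+\alpha_{\mathsf T}+\alpha_{\mathsf U}.$$

For a positive sample $i$, we call $F_i+1=p_i^Tw$ its *level*. The levels are

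$$\begin{array}{ll}0&\text{for }\mathsf G,\mathsf R,\\ y&\text{for sample }0,\\ (1+\theta_j)y-\theta_j^2u_j&\text{for sample }j\ge1,\\ h:=\theta\mu/(4C)&\text{for }\mathsf H,\mathsf T,\mathsf U.\end{array} \tag{13}$$

*Definition 4:* A point satisfying the equality constraint and $\alpha_{\mathsf X}=\alpha_{\mathsf Y}=\alpha_{\mathsf Z}=C$ is *regular* if

$$|y|\le\tfrac\theta2,\quad|u_j|\le1\ \ (1\le j\le n),\quad C-\tfrac\theta2\le\mu\le C,$$

$$\alpha_{\mathsf R}\in\{C-\eta,C\},\quad\alpha_{\mathsf T},\alpha_{\mathsf U}\in\{0,\eta\}.$$

It is *ready* if, in addition, $\alpha_{\mathsf R}=C$ and $\alpha_{\mathsf T}=\alpha_{\mathsf U}=\eta$.

At a regular point, $\alpha_j\in[0,2]$ for $j\ge1$, $\alpha_0\in[1,C-1]$ and $\alpha_{\mathsf H}\in[1,C]$. The equality constraint gives

$$\alpha_{\mathsf G}=2+(C-\alpha_{\mathsf R})+(C-\mu)-y+\sum_{j=1}^n\theta_j\alpha_j\in[1,3].$$

Hence a regular point is feasible, and it satisfies

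$$\mathsf G,0\in I^\eta_{\rm up},\qquad\mathsf H\in I^\eta_{\rm low},\qquad h\ge\theta/5>\tau_0 . \tag{14}$$

*Lemma 5:* Algorithm 1 with the tolerances (12) can reach a ready point with $\mu=C$ in three iterations.

*Proof:* Use the following working sets and new values, in this order:

- $\{\mathsf G,0,\mathsf X\}$ with values $(2,\,2n+2,\,C)$;
- $\{\mathsf R,\mathsf Y\}$ with values $(C,C)$;
- $\{\mathsf H,\mathsf T,\mathsf U,\mathsf Z\}$ with values $(C-2\eta,\,\eta,\,\eta,\,C)$.

Before each iteration, all variables in the working set are zero, its positive samples have $F_i=-1$, and its negative sample has $F_i=1$. So it contains a violating pair.

After the iteration, its positive samples share a common negative value of $F_i$. Its negative sample has $F_i>0$ and is not in $I_{\rm low}$. Thus the subproblem is solved exactly. The final point has $y=0$, $u_j=1$ for all $j$, and $\mu=C$. ■

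### B. Elementary Moves

A *move* consists of three iterations starting at a ready point. The first sets $\alpha_{\mathsf T}=0$ and is of one of the following three types.

- **Set**$(v)$, for $|v|\le\sigma_0$. The working set is $\{\mathsf G,0,\mathsf T\}$. We change $\alpha_0$ so that $y=v$, and $\alpha_{\mathsf G}$ absorbs the balance.

- **Charge**$(j,t)$, for $1\le j\le n$. It may be applied when
$$y=(1+\theta_j)t+\frac{\theta_j^2(u_j+t)}{1+\theta_j}. \tag{15}$$
The working set is $\{\mathsf G,j,\mathsf T\}$. We subtract $t$ from $\alpha_j$, so that $u_j$ increases by $t$, and $\alpha_{\mathsf G}$ absorbs the balance.

- **Release**$(j)$, for $1\le j<n$. It may be applied when $y=-\eta$. The working set is $\{0,j,\mathsf T\}$. If $u$ is the current value of $u_j$, we add $u/2$ to $\alpha_j$ and $\eta-u/2$ to $\alpha_0$. The result is $u_j=u/2$ and $y=\theta_ju/2$.

The second iteration has working set $\{\mathsf G,\mathsf R,\mathsf U\}$. It sets $\alpha_{\mathsf U}=0$ and $\alpha_{\mathsf R}=C-\eta$, and adds $2\eta$ to $\alpha_{\mathsf G}$.

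The third iteration has working set $\{\mathsf R,\mathsf H,\mathsf T,\mathsf U\}$. It restores $\alpha_{\mathsf R}=C$ and $\alpha_{\mathsf T}=\alpha_{\mathsf U}=\eta$, and subtracts $3\eta$ from $\alpha_{\mathsf H}$.

The last two iterations leave $y$ and all $u_j$ unchanged. Each of the three lowers $\mu$ by $\eta$.

*Lemma 6:* If the three points produced by a move are regular, then the move consists of valid iterations of Algorithm 1 with the tolerances (12), and it ends at a ready point.

*Proof:* By (13) and (14), the first working set contains the violating pair $(\mathsf G,\mathsf T)$ for Set and Charge, and $(0,\mathsf T)$ for Release. After the iteration, the levels of its two members other than $\mathsf T$ are as follows:

- $0$ and $v$, for Set;
- both $0$, for Charge, by (15);
- both $\theta_ju/2$, for Release.

In each case they differ by at most $\sigma_0$ and are at most $\theta/8<h$. Since $\mathsf T\notin I_{\rm low}$, the new point is $\sigma_0$-accurate.

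The second working set contains the violating pair $(\mathsf G,\mathsf U)$. Afterwards $\mathsf G$ and $\mathsf R$ have level $0$, while $\mathsf U$ has level $h>0$ and is not in $I_{\rm low}$. The third contains the violating pair $(\mathsf R,\mathsf H)$. Afterwards $\mathsf H,\mathsf T,\mathsf U$ have level $h$, while $\mathsf R$ has level $0$ and is not in $I_{\rm up}$. These two subproblems are therefore solved exactly. ■

Define

$$M_j=\lceil2/\theta_j^2\rceil,\qquad N_0=1,\qquad N_j=M_j(N_{j-1}+1)+2\quad(1\le j\le n).$$

The effect of a move on $(y,u_1,\dots,u_n)$ does not depend on $\mu$. The next lemma concerns these coordinates only.

*Lemma 7:* Starting from any values with $|y|\le\theta/2$ and $|u_i|\le1$ for all $i$, each of the following can be done while preserving these bounds and without changing $u_{j+1},\dots,u_n$.

1) For $0\le j<n$ and $|v|\le\theta_j/2$, reach $y=v$ in exactly $N_j$ moves.
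2) For $1\le j\le n$ and $|u|\le1$, reach $u_j=u$ in exactly $N_j-2$ moves.

*Proof:* Statement 1) for $j=0$ is the move Set$(v)$.

Suppose that 1) holds for $j-1$. To prove 2) for $j$, divide the required change of $u_j$ into $M_j$ equal increments $t$, so that $|t|\le\theta_j^2$. For each increment, the right-hand side of (15) has absolute value at most $3\theta_j^2=\theta_{j-1}/2$. We bring $y$ to this value in $N_{j-1}$ moves, without changing $u_j$, and apply Charge$(j,t)$. This leaves $|y|\le\theta_j^2$. The total number of moves is $M_j(N_{j-1}+1)=N_j-2$.

To prove 1) for $j<n$, use 2) to reach $u_j=2v/\theta_j$. Then apply Set$(-\eta)$, which is allowed because $\eta\le\sigma_0$, followed by Release$(j)$. ■

### C. Nontermination

*Theorem 3:* Let $n$ be an integer with $1\le n\le l-9$, and let

$$\tau\le\frac1{1600\,l},\qquad\epsilon\le\tau^{6\cdot2^n},\qquad\sigma\ge(400\,l\tau)^{2^n}.$$

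There is a training set of size $l$, with $C=1$ and $K_{ii}\le1$, on which Algorithm 1 has an infinite run whose working sets have at most four elements. The matrix $K$ can be chosen positive definite.

*Proof:* We first construct an infinite run for the data of Section V-A. Since $6\theta_j\le1/4$,

$$\frac{N_j+1}{N_{j-1}+1}\le M_j+2\le\frac3{\theta_j^2}\le(6\theta_j)^{-6}=\Big(\frac{\theta_j}{\theta_{j-1}}\Big)^6 .$$

Hence $N_n\le2(\theta/\theta_0)^6$, and

$$m:=3(N_n-1)\eta\le6\theta^6\le\theta/2 .$$

Start from any ready point with $\mu=C$. Use Lemma 7 to reach $u_n=1/2+m/\theta\le1$, and then apply Set$(0)$. This takes $N_n-1$ moves, during which $\mu$ falls to $C-m$. All points are regular, so all these iterations are valid by Lemma 6.

Now take the working set $\{0,n,\mathsf H\}$, which contains the violating pair $(0,\mathsf H)$. Put $t=1/4+m/\theta$. Add $t$ to $\alpha_n$, add $m$ to $\alpha_{\mathsf H}$, and subtract $t+m$ from $\alpha_0$. The new point has

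$$y=\theta t-m=\theta/4,\qquad u_n=1/4,\qquad\mu=C .$$

By (13), all three members of the working set have level $\theta/4$, so the subproblem is solved exactly. The new point is again ready with $\mu=C$, and the procedure can be repeated indefinitely. Together with Lemma 5, this gives an infinite run from zero.

To normalize, choose $\theta=32C\tau$. This is at most $1/24$, because $C=2n+4\le2l$. Divide all variables by $C$ and all patterns by $2$. The upper bound becomes $1$, we have $K_{ii}<1$, and every $p_i^Tw$ is divided by $4C$. The proof of Lemma 5 is unaffected, and later iterations involve only differences of levels. The run is therefore valid with the tolerances

$$\frac{\tau_0}{4C}=\tau,\qquad\frac{\theta_0^6}{C},\qquad\frac{\theta_0}{8C}.$$

Here $\theta_0=(192C\tau)^{2^n}/6$. The second tolerance is thus at least $\tau^{6\cdot2^n}\ge\epsilon$, and the third is less than $(400l\tau)^{2^n}\le\sigma$. Hence the run is also valid for $(\tau,\epsilon,\sigma)$. We complete the training set with $l-n-9$ zero patterns that are never selected.

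Finally, by (14), every violating pair used above has a gap of at least $8\tau/5$. The inaccuracy of the subproblems is bounded by a constant smaller than $\sigma$. Replacing $K$ by $K+\zeta I$ changes each $F_i$ by at most $\zeta$ on $S$. For small $\zeta>0$ the same run remains valid, and the diagonal entries stay below $1$. ■

*Remark 3:* Before the last perturbation, every subproblem in the run is solved exactly, except for the first iteration of Set. All errors enter through the single pair $\{\mathsf G,0\}$, whose patterns are well separated.

### D. Required Accuracy

Call $\sigma$ *safe* for $(l,\tau,\epsilon)$ if every run of Algorithm 1 stops on every training set of size $l$ with $C=1$ and $K_{ii}\le1$. Any value below a safe value is safe. Let $\sigma_l(\tau,\epsilon)$ be the supremum of the safe values. We can now state the main result.

*Theorem 4:* Let $l\ge10$, $\tau\le(400l)^{-2}$ and $0<\epsilon<1/2$. Then

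$$\frac{D}{1024}\le\log\frac1{\sigma_l(\tau,\epsilon)}\le3D,\qquad\text{where}\quad D=\min\Big\{2^l\log\frac1\tau,\ \log\frac1{\tau\epsilon}\Big\}.$$

*Proof:* Write $\epsilon=\tau^s$ and $E=\min\{2^l,1+s\}$. We must show that $\tau^{3E}\le\sigma_l\le\tau^{E/1024}$.

Since $\tau\le1/(480l)$, Theorem 2 shows that $\tau^{2^l}$ is safe, and Proposition 1 shows that $\tau^{3+s}$ is safe. This proves the first inequality.

Suppose that $s\ge12$, and let $n\ge1$ be the largest integer with $n\le l-9$ and $6\cdot2^n\le s$. Since $400l\tau\le\sqrt\tau$, Theorem 3 gives $\sigma_l\le\tau^{2^{n-1}}$. By the choice of $n$,

$$2^{n-1}\ge\min\{2^{l-10},\,s/24\}\ge E/1024 .$$

If $s<12$, then $E<13$, and it suffices to show that $\sigma=\tau$ is not safe. Use the linear kernel on $\mathbb R$, with $p_1=\sqrt\tau$, all other patterns zero, $d_1=d_3=1$ and $d_2=-1$. An exact iteration on $\{1,2\}$ gives $\alpha_1=\alpha_2=1$. At this point the pair $(3,1)$ is violating, with $F_1-F_3=\tau$. The point is also $\tau$-accurate on $\{1,3\}$, so the algorithm may remain there forever. ■

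*Remark 4:* If every working set has two elements, any $\sigma<\tau$ guarantees termination. Indeed, let $x^+=x+t(e_i-e_j)$ for the violating pair $(i,j)$. The difference $F_j-F_i$ is affine in $t$ with slope in $[-4,0]$. Accuracy therefore forces $t\ge\min\{\epsilon,(\tau-\sigma)/4\}$ and $F_j^+-F_i^+\ge-\sigma$. Hence $W$ decreases by at least $t(\tau-\sigma)/2$. The amplification in Theorem 3 thus distinguishes larger working sets from SMO.

## VI. Concluding Remarks

We have studied how accurately the subproblems must be solved when nothing is assumed about the working sets except that each contains a $(\tau,\epsilon)$-violating pair. On a fixed training set, a tolerance proportional to $\tau$ is enough, even though the objective function may increase. A guarantee for all normalized training sets of size $l$ and all $\epsilon$ also exists, but it requires $\Theta(2^l)$ times as many digits as the outer tolerance. A positive $\epsilon$ caps this requirement at $O(\log(1/(\tau\epsilon)))$ digits. The relaxation of the bounds analyzed in [7] therefore also protects the method against errors.

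These are worst-case results. The errors and working sets in Theorem 3 are chosen adversarially, and feasibility is assumed to be maintained exactly. The constant factors in Theorem 4, and the required accuracy for working sets of at most three elements, remain to be determined.
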